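\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{The lasso path of the shortest path problem on unweighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When shortest paths are unique, the regularization path of the lasso formulation of the shortest path problem is known to reproduce the bi-directional Dijkstra algorithm. We ask what happens on unweighted graphs, where ties are common. The residual still performs a breadth-first search, but the minimum-norm solution can be far more complicated. Its path has at most two breakpoints if the terminals are within distance three. At distance four it can have $2^{\Omega(m)}$ breakpoints on a graph with $m$ edges, and it is NP-complete to decide whether a given edge is ever active. The elastic net, whose solution is unique, also has $2^{\Omega(m)}$ breakpoints on some unweighted graphs of bounded degree. All entries of the design and the response in these examples are $0$ or $\pm1$.
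\end{abstract}

\section{Introduction}

Dijkstra's algorithm~\cite{dijkstra} and least angle regression (LARS)~\cite{efron} were designed for unrelated problems. Dong, Taghvaei and Georgiou~\cite{dtg} connected them by writing the search for a shortest path from $s$ to $t$ as a lasso problem, with the weighted incidence matrix as design. As the regularization parameter decreases, the active edges form two growing shortest path trees, and no edge is dropped. A graph with $n$ vertices therefore has fewer than $n$ breakpoints. The result rests on their Assumption A1, that every vertex has a unique shortest path to $s$ and a unique shortest path to $t$.

Unweighted graphs typically violate this assumption, and the lasso then has many minimizers. There are two standard ways to single one out. The first is to take the minimizer of least Euclidean norm, in keeping with the use of the pseudo-inverse in LARS~\cite{tibshirani,dtg}. The second is to add a ridge term, which gives the elastic net~\cite{zou}. On an unweighted graph Dijkstra's algorithm becomes breadth-first search. Do these solution paths simplify in the same way? The extended version~\cite{dtg2} of~\cite{dtg} remarks that ties may cause edges to be dropped, but it does not ask how often. Our contributions are the following.

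(i) The minimum-norm path undergoes a sharp transition in the distance between $s$ and $t$. Up to distance three it has at most two breakpoints. At distance four a single edge can enter the active set exponentially many times, and the path can search through all truth assignments of a Boolean formula. Exponentially long paths occur even when the shortest path from $s$ to $t$ is unique.

(ii) The elastic net path is exponentially long on a family of unweighted graphs of bounded degree. These problems have a unique solution and a bounded condition number. Hence the bound applies to every exact homotopy method, however it handles ties.

Exponentially long solution paths are known for parametric flows~\cite{zadeh}, traffic equilibria~\cite{klimm}, support vector machines~\cite{gartner} and the lasso with a general design~\cite{mairal}. The last of these has a version with polynomially many bits~\cite{sharma}. Disser and Skutella~\cite{disser} proved that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. To our knowledge, all these constructions use numerical data of exponential range or precision. Our instances consist of a graph and two of its vertices, so the lower bounds hold with no numerical data at all.

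The proofs view a quadratic program as a circuit with diodes, following Dennis~\cite{dennis}. Two further ideas are borrowed. Weakly coupled circuits that carry signals in opposite pairs approximate ReLU networks~\cite{scellier}, and iterating a tent map produces exponentially many oscillations~\cite{telgarsky}. Our task is to realize such circuits exactly when every edge has length one.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:path} states the results. Section~\ref{sec:diode} introduces diode networks. They are embedded in the lasso in Section~\ref{sec:lasso} and in the elastic net in Section~\ref{sec:enet}. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and definitions}
Let $\mathcal G$ be a connected simple graph with $m$ edges of unit length, graph distance $d$, and incidence matrix $D$ for an arbitrary orientation. Fix vertices $s\ne t$. The vector $y$ equals $1$ at $s$, $-1$ at $t$, and $0$ elsewhere. For $\lambda>0$ and $\mu\ge0$, consider
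\begin{equation}\label{eq:problem}
\min_{\beta\in\mathbb R^m}\ \frac12\|y-D\beta\|_2^2+\lambda\|\beta\|_1+\frac\mu2\|\beta\|_2^2 .
\end{equation}
The case $\mu=0$ is the lasso problem of~\cite{dtg}. We denote its minimizer of least Euclidean norm by $\beta^0(\lambda)$. For $\mu>0$ the minimizer $\beta^\mu(\lambda)$ is unique, and it tends to $\beta^0(\lambda)$ as $\mu\to0$. We write $a_+=\max(a,0)$.

\begin{definition}
An edge $e$ is \emph{active} at $\lambda$ if $\beta_e(\lambda)\neq0$. It \emph{enters $j$ times} if the set of such $\lambda$ has $j$ connected components.
\end{definition}

\subsection{KKT conditions}
Put $\tau=1/\lambda$, $x=\tau\beta$ and $u=\tau y-Dx$. Let $x_{vw}=-x_{wv}$ be the flow from $v$ to its neighbor $w$. The definition of the scaled residual $u$ reads
\begin{equation}\label{eq:cons}
u_v+\sum_{w}x_{vw}=\tau y_v .
\end{equation}
Thus a vertex $v\ne s,t$ absorbs the amount $u_v$. For $\mu=1$, the KKT conditions are
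\begin{equation}\label{eq:soft}
x_{vw}=(u_v-u_w-1)_+-(u_w-u_v-1)_+ .
\end{equation}

For $\mu=0$, they require $|u_v-u_w|\le1$ on every edge, and allow $x_{vw}>0$ only if $u_v-u_w=1$. We call an arc $(v,w)$ with $u_v-u_w=1$ \emph{tight}. All minimizers have the same residual~\cite[Lemma 1]{tibshirani}, so they are exactly the nonnegative flows on tight arcs that satisfy~\eqref{eq:cons}. By Lagrange duality, such a flow has least norm if and only if there is a \emph{potential} $p$ with
\begin{equation}\label{eq:pot}
x_{vw}=(p_v-p_w)_+\qquad\text{on every tight arc }(v,w).
\end{equation}

Each edge has one of five \emph{types}: it is not tight, or it is tight in one of two directions with zero or positive flow. Once the types are fixed, the conditions above are linear in $(\tau,u,x,p)$. They therefore hold on an interval of $\tau$, on which $x$ is affine in $\tau$ and $\beta^0$ is affine in $\lambda$. It follows that $\beta^0$ has at most $5^m$ segments, and similarly $\beta^1$ has at most $3^m$.

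Both paths are continuous. For $\beta^0$ this is because the set of minimizers is a polyhedron $\{\beta: D\beta=f(\lambda),\ \|\beta\|_1\le c(\lambda)\}$ with continuous right-hand sides. An active edge has $|u_v-u_w|\geq1$, and $u$ is continuous, so no coefficient passes linearly through zero. Consequently every entry of an edge is a breakpoint.

\section{Solution path on unweighted graphs}\label{sec:path}

\subsection{The residual and breadth-first search}
We first record the part of the correspondence in~\cite{dtg} that survives ties. Let $r_s(\tau)$ be the inverse of the increasing function
\[
\phi_s(r)=\sum_v\big(r-d(s,v)\big)_+,\qquad r\ge0,
\]
and define $\phi_t$ and $r_t$ likewise. Let $\tau^*$ be the solution of $r_s(\tau)+r_t(\tau)=d(s,t)$. The residual consists of two cones, as in models of growing sandpiles~\cite{aronsson}.

\begin{lemma}\label{lem:cones}
Let $\mu=0$. For $\tau\le\tau^*$,
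\[
u_v=\big(r_s-d(s,v)\big)_+-\big(r_t-d(t,v)\big)_+ ,
\]
and $u$ is constant for $\tau\ge\tau^*$.
\end{lemma}
\begin{proof}
Since $r_s+r_t\le d(s,t)$, the cones have disjoint supports. Each changes by at most one along an edge. On an edge with $u_v>0>u_w$ we have $u_v-u_w=r_s+r_t-d(s,v)-d(t,w)\le1$. Send $u_v$ from $s$ to each $v$ with $u_v>0$, and $-u_v$ to $t$ from each $v$ with $u_v<0$, along shortest paths. This flow uses tight arcs and satisfies~\eqref{eq:cons}. At $\tau^*$ we have $u_s-u_t=d(s,t)$, so any shortest path from $s$ to $t$ is tight. For $\tau>\tau^*$, send the additional amount $\tau-\tau^*$ along it.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:lasso}
The minimum-norm lasso path $\beta^0$ on unweighted graphs has the following properties.
\begin{itemize}
\item[(a)] If $d(s,t)\le3$, it has at most two breakpoints.
\item[(b)] For every $k\ge1$, there is a graph with $O(k)$ edges and $d(s,t)=4$ in which one edge enters at least $2^k$ times.
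\item[(c)] It is NP-complete to decide whether a given edge is active for some $\lambda>0$, even when $d(s,t)=4$.
\item[(d)] Statement (b) also holds with $d(s,t)=7$ and a unique shortest path from $s$ to $t$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:enet}
There is a constant $\Delta$ such that, for every $k\ge1$, some unweighted graph with $O(k)$ edges and maximum degree at most $\Delta$ has an edge that enters the elastic net path $\beta^1$ at least $2^k$ times.
\end{theorem}

The worst-case number of breakpoints is thus $2^{\Theta(m)}$ for both paths. The graphs in (d) satisfy the weak uniqueness assumption of~\cite[Assumption 2]{dtg2}.

\begin{remark}
Theorem~\ref{thm:lasso} concerns the minimum-norm selection. Routing the flow of Lemma~\ref{lem:cones} along fixed shortest paths gives another path of lasso solutions, with at most $d(s,t)$ breakpoints. No such alternative exists in Theorem~\ref{thm:enet}. Both theorems concern exact paths, and the oscillating coefficient in our examples is exponentially small.
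\end{remark}

Proof of (a): If $d(s,t)\le2$, then $x=0$ up to $\tau^*=d(s,t)/2$. After that, the set of solutions is $\tau-\tau^*$ times a fixed set, so its point of least norm is affine in $\tau$.

Let $d(s,t)=3$. Then $x=0$ for $\tau\le1$. For $1<\tau\le\tau^*$, both radii lie in $(1,2)$ and are affine in $\tau$. Before $\tau^*$, only the arcs leaving $s$ and entering $t$ are tight, and they must carry $r_s-1$ and $r_t-1$ respectively. Let $x^*$ be the limit of this flow at $\tau^*$. From then on, the arcs from neighbors of $s$ to neighbors of $t$ are also tight. The solutions are $x^*+\xi$, where $\xi$ is a nonnegative flow of value $\tau-\tau^*$ from $s$ to $t$ on tight arcs. The inner product $\langle x^*,\xi\rangle=(r_s+r_t-2)(\tau-\tau^*)$, with the radii taken at $\tau^*$, is the same for all such $\xi$. Hence the best $\xi$ is the one of least norm, which is proportional to $\tau-\tau^*$. \qed

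\section{Diode networks}\label{sec:diode}

\begin{definition}
A \emph{diode network} is a directed multigraph with one marked arc and four \emph{input nodes} $\pm P_1,\pm P_2$. The other nodes are \emph{neutral}. Every arc that meets an input node goes either from $+P_1$ or $+P_2$ to a neutral node, or from a neutral node to $-P_1$ or $-P_2$.
\end{definition}

For $\theta\in\mathbb R$, let $h=h(\theta)$ equal $\pm\theta$ at $\pm P_1$, $\pm(\theta-1)$ at $\pm P_2$, and zero at neutral nodes. Given $g>0$, the node voltages $z$ solve
\begin{equation}\label{eq:diode}
gz+F(z)=h,\qquad F_i(z)=\sum_{i\to j}(z_i-z_j)_+-\sum_{j\to i}(z_j-z_i)_+ .
\end{equation}
The map $F$ is the gradient of a convex function, so the solution exists, is unique, and is continuous in $\theta$. Evaluating~\eqref{eq:diode} at a largest and a smallest coordinate gives
\begin{equation}\label{eq:max}
\|z\|_\infty\le\|h\|_\infty/g .
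\end{equation}
Note that $F$ is positively homogeneous and is unchanged when a constant is added to all coordinates. An arc $i\to j$ has \emph{voltage drop} $z_i-z_j$, and it \emph{conducts} if this is positive.

The next lemma is proved in Appendix~\ref{apdx:diode}.

\begin{lemma}\label{lem:diode}
(i) There are constants $K$ and $g_0$ such that, for every $k$, some diode network with $O(k)$ nodes and degrees at most $K$ has the following property. For each $g\ge g_0$, there is an increasing sequence of $2^{k+1}$ values of $\theta$ in $[1,2]$ along which the drop across the marked arc is nonzero and alternates in sign.

(ii) From a CNF formula one can compute in polynomial time a diode network and a polynomially bounded $g_0$ such that the following holds for all $g\ge g_0$. If the formula is satisfiable, the marked arc conducts for some $\theta\in[1,2]$. Otherwise it conducts for no $\theta\in\mathbb R$.
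\end{lemma}

The three constructions below share one plan. Fix a network from Lemma~\ref{lem:diode}, with degrees at most $K$. Each node $i$ becomes a vertex, called a \emph{hub}, to which we attach several \emph{outlet} and \emph{inlet} vertices. Each arc $i\to j$ becomes a \emph{cross edge} from an outlet of $i$ to an inlet of $j$. Every outlet and inlet is used at most once, and $I$ denotes the flow on its cross edge (zero if it is unused). We choose the attachments so that the equations at the hubs reduce exactly to~\eqref{eq:diode}.

\section{Relationship between the lasso and diode networks}\label{sec:lasso}

\subsection{Layered graphs}
Suppose that $d(s,t)=4$ and that $\mathcal G$ has layers $\{s\},A,B,C,\{t\}$, with edges only between consecutive layers. Suppose also that $s$ is adjacent to all of $A$, that $t$ is adjacent to all of $C$, and that each vertex of $B$ has a neighbor in $A$. By attaching leaves to $s$ and $t$, which changes the size by a constant factor, we arrange that
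\[
|C|=3|A|+|B|+2 .
\]
This says $\phi_s(5/2)=\phi_t(3/2)$. By Lemma~\ref{lem:cones}, for $\tau\ge\tau^*$ the residual takes the values $\frac52,\frac32,\frac12,-\frac12,-\frac32$ on the five layers, and all edges are tight in the direction of $t$. For $\tau<\tau^*$, no edge between $B$ and $C$ is tight.

For $\tau\geq\tau^*$, substitute $\xi=2x-3$ on the edges at $s$, $\xi=2x-1$ on the edges at $t$, and $\xi=2x$ elsewhere. The edges at $s$ and $t$ always have $x>0$. After doubling the potential and shifting it, by different amounts at $s$ and $t$, conditions~\eqref{eq:cons} and~\eqref{eq:pot} become the following.
\begin{itemize}
\item The flow $\xi$ is conserved on $A\cup C$, and each vertex of $B$ absorbs one unit.
\item We have $\xi_{vw}=p_v-p_w$ on the edges at $s$ and $t$, and $\xi_{vw}=(p_v-p_w)_+$ on the others.
\item We have $p_t=0$ and $p_s=V$ for some $V\in\mathbb R$.
\end{itemize}
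Call a solution of these conditions a \emph{state at voltage $V$}. Conversely, every state gives the minimum-norm solution at $\tau=\tau^*+(T-|B|)/2$, where $T$ is the amount of $\xi$ leaving $s$.

For two states, multiply the difference of the flows by the difference of the potential drops and sum over the edges. Each product is at least the squared difference of the flows, so
\[
\|\xi-\xi'\|_2^2\le (V-V')(T-T').
\]
Hence $V$ determines the flow, and $\tau$ is nondecreasing in $V$. It therefore suffices to exhibit a state for each $V$.

\subsection{Construction at distance four}
Choose an integer $L\ge\max(K,g_0)$ and put $N=10(L+2)$. The hubs lie in $A$. An \emph{$(a,q)$-branch} of a hub is a vertex $b\in B$ adjacent to the hub, together with $a$ private paths of length two from $s$ to $b$ and $q$ private paths of length two from $b$ to $t$. Let $\sigma_i=\pm1$ at $\pm P_1,\pm P_2$, and $\sigma_i=0$ at neutral nodes. Hub $i$ receives:
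\begin{itemize}
\item $L$ branches $(0,4)$, whose vertices in $B$ are its outlets;
\item $L$ branches $(0,1)$, whose vertices in $C$ are its inlets;
\item one \emph{driving branch} $(1+\sigma_i,\,N-3-\sigma_i)$;
\item $n_i$ branches $(0,0)$, where $n_i$ is $2\pm1$ at $\pm P_1$, $2\pm2$ at $\pm P_2$, and $2$ otherwise.
\end{itemize}
Add the cross edges, which go from $B$ to $C$, and then the leaves. The graph is simple and has $O(L)$ edges per node of the network.

\begin{lemma}\label{lem:high}
For $V\ge N$, a cross edge is active if and only if its arc conducts in~\eqref{eq:diode} with $\theta=V/N-1$ and $g=18\kappa$, where $\kappa=L+2-2/N$.
\end{lemma}
\begin{proof}
We solve the equations with $\xi_{vw}=p_v-p_w$ on all edges other than cross edges, and then check that these flows are nonnegative.

At an outlet of hub $i$, conservation reads $p_i-p_{\rm out}=1+2p_{\rm out}+I$. At an inlet of hub $j$, let $f$ be the flow from the branch vertex to the inlet. Then $p_{\rm in}=f+I$ and $p_j=1+3f+I$. Therefore
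\[
p_{\rm out}=\frac{p_i-1-I}{3},\qquad f=\frac{p_j-1-I}3,\qquad p_{\rm in}=\frac{p_j-1+2I}{3}.
\]
The law $I=(p_{\rm out}-p_{\rm in})_+$ of the cross edge is satisfied by $I=(p_i-p_j)_+/6$. The two branches draw $(2p_i+1+I)/3$ and $(p_j+2-I)/3$ from their hubs. The driving branch has
\[
p_b=\frac{2p_i+(1+\sigma_i)V-2}{N}
\]
and draws $p_i-p_b$. Each $(0,0)$-branch draws one unit.

The hub receives $V-p_i$ from $s$. Since $\sigma_iV/N-n_i+2=h_i(\theta)$, conservation at the hub is
\[
\kappa p_i+\tfrac1{18}F_i(p)=\kappa\bar p+h_i,\qquad\text{where }\ \kappa\bar p=V+\frac VN-L-2-\frac2N .
\]
This is solved by $p_i=\bar p+18z_i$, with $z$ from~\eqref{eq:diode}.

It remains to check the signs. By~\eqref{eq:max}, $\kappa|p_i-\bar p|\le\|h\|_\infty\le V/N$. Hence $V/2\le V-L-3\le\kappa p_i\le2V$. As $2\le\kappa\le N/10$, we obtain
\[
5V/N\le p_i\le V,\qquad I\le V/N,\qquad 1\le V/N .
\]
Thus $0<p_{\rm out}<p_i$ and $f>0$. Also $0<p_b<4V/N<p_i\le V$ on the driving branch. All flows therefore have the assumed direction.
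\end{proof}

The remaining voltages are treated in Appendix~\ref{apdx:low}.

\begin{lemma}\label{lem:low}
For $V<N$, no cross edge is active.
\end{lemma}

Proof of (b): Use the network of Lemma~\ref{lem:diode}(i). Then $L$ is a constant, and the graph has $O(k)$ edges. By Lemma~\ref{lem:high}, the cross edge of the marked arc is alternately active and inactive at $2^{k+1}$ increasing voltages, and hence at as many increasing values of $\tau$. \qed

Proof of (c): Use the network of Lemma~\ref{lem:diode}(ii), so that the graph has polynomial size. The marked cross edge is inactive for $\tau<\tau^*$, because it joins $B$ to $C$. By Lemmas~\ref{lem:high} and~\ref{lem:low}, it is active for some $\tau\ge\tau^*$ exactly when the formula is satisfiable. For membership in NP, guess the types of all edges, with positive flow on the given edge, and test the linear conditions of Section~\ref{sec:prelim} by linear programming. \qed

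\subsection{A unique shortest path}
Proof of (d): Use the network of Lemma~\ref{lem:diode}(i) and an integer $\kappa\ge\max(4,g_0)$. Join each hub to $s$ by $2\kappa$ private paths of length two. Hang the following trees from hub $i$:
\begin{itemize}
\item $K$ children with two leaves each, these children being the outlets;
\item $K$ children with one child each, these grandchildren being the inlets;
\item $a_i$ further children with $b_i$ leaves in total, where $(a_i,b_i)$ is $(2,5\mp4)$ at $\pm P_1$, $(2\pm1,5\mp5)$ at $\pm P_2$, and $(2,5)$ otherwise.
\end{itemize}
Add the cross edges, which do not change the distances from $s$. Join $s$ to $t$ by a separate path of length seven. This is the only path between them. Attach enough leaves to $t$ that $\phi_t(2)\ge\phi_s(5)$. The graph has $O(k)$ edges.

Let $\tau=\phi_s(4+\rho)$ with $\frac14\le\rho\le\frac12$. Then $r_t<2$, so $\tau<\tau^*$. The vertices at distances $1,2,3,4$ from $s$ absorb $3+\rho,\,2+\rho,\,1+\rho,\,\rho$, and the edges between these levels are tight in the direction away from $s$. The path to $t$ and the leaves at $t$ form a tree, on which the flow is forced and~\eqref{eq:pot} can always be met.

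Take $p_s=3+\rho$. Each private path then delivers $-p_i/2$ to hub $i$. The edge into an outlet carries $1+3\rho+I$, and the two edges leading to an inlet carry $1+2\rho-I$ and $\rho-I$. Hence
\[
p_{\rm out}=p_i-1-3\rho-I,\qquad p_{\rm in}=p_j-1-3\rho+2I,
\]
and the cross edge satisfies~\eqref{eq:pot} with $I=(p_i-p_j)_+/4$. With $\theta=4\rho$, conservation at hub $i$ becomes
\[
\kappa p_i+\tfrac14F_i(p)=h_i-c,\qquad c=4+8\rho+K(2+5\rho).
\]
It is solved by $p_i=4z_i-c/\kappa$, with $g=4\kappa$. By~\eqref{eq:max}, $p_i<0$ and $I\le1/\kappa\le\rho$, so all flows have the assumed direction. As $\tau$ increases, $\theta$ runs through $[1,2]$, and Lemma~\ref{lem:diode}(i) applies. \qed

\section{Elastic net on graphs of bounded degree}\label{sec:enet}

We prove Theorem~\ref{thm:enet} by constructing, for each $\theta\in[1,2]$, a solution of~\eqref{eq:cons} and~\eqref{eq:soft}. We use the network of Lemma~\ref{lem:diode}(i). To keep the degrees bounded, the graph contains two paths $s_0,\dots,s_M=s$ and $t_0,\dots,t_M=t$, called \emph{rails}. Their residuals will be $u_{s_j}=U_j$ and $u_{t_j}=-U_j$, with all $U_j>18$.

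\subsection{Units}
Join a vertex with residual $U>18$ to a vertex $v$ with $|u_v|\le2$ by a private path. If the path has length two, give its inner vertex the residual $(U+u_v)/3$. If it has length three, give its inner vertices $(3U+u_v)/8$ and $(U+3u_v)/8$. The residual then drops by more than one along each edge, and~\eqref{eq:cons}--\eqref{eq:soft} hold at the inner vertices. Paths of length one, two and three deliver to $v$ the amounts
\[
U-u_v-1,\qquad \frac{U-2u_v}{3}-1,\qquad\frac{U-5u_v}{8}-1 .
\]
The formulas for a path from a vertex with residual $-U$ follow by negating all residuals and flows.

A \emph{positive bias unit} at $v$ consists of an edge to $s_j$ and eight paths of length three to $t_j$. It delivers
\[
(U_j-u_v-1)-(U_j+5u_v-8)=7-6u_v ,
\]
which does not depend on $U_j$. A \emph{negative bias unit} has $s_j$ and $t_j$ exchanged and delivers $-7-6u_v$. Each bias unit is given its own index $j\in\{1,\dots,M\}$. A positive or negative \emph{driving unit} consists of nine paths of length two to $s_0$ or $t_0$, respectively. It delivers $\pm(3U_0-9)-6u_v$. We set $U_0=(14\theta+44)/3>18$.

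\subsection{Hubs}
Every hub is adjacent to $K$ outlets and $K$ inlets. An outlet has one positive and one negative bias unit, and an inlet has two negative bias units. Assuming that flow goes from the hubs to these vertices, \eqref{eq:cons} gives
\[
u_{\rm out}=\frac{u_i-1-I}{14},\qquad u_{\rm in}=\frac{u_j-15+I}{14}.
\]
The drop along a cross edge is thus $1+(u_i-u_j-2I)/14$. Provided that $|u_i-u_j|\le1$, equation~\eqref{eq:soft} holds with $I=(u_i-u_j)_+/16$. The outlet and the inlet draw from their hubs
\begin{equation}\label{eq:draw}
\frac{13u_i-13+I}{14}\qquad\text{and}\qquad\frac{13u_j+1-I}{14}.
\end{equation}

Let $N\ge8$. A neutral hub has $N$ bias units, whose signs sum to $N-8$. The hubs $\pm P_1$ and $\pm P_2$ each have one driving unit of sign $\pm$ and $N-1$ bias units. The signs of the latter sum to $N-8\mp5$ and $N-8\mp7$, respectively. In every case the units deliver $7(N-8)+14h_i-6Nu_i$. Hence~\eqref{eq:cons} at hub $i$ is
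\[
\kappa u_i+\tfrac1{224}F_i(u)=\kappa\bar u+14h_i,\qquad
\kappa=1+6N+\tfrac{13}7K,\qquad \kappa\bar u=7(N-8)+\tfrac67K .
\]
This is solved by $u_i=\bar u+14\cdot224\,z_i$, with $g=224\kappa$.

By~\eqref{eq:max}, $|u_i-\bar u|\le28/\kappa$. Moreover $\bar u\to7/6$ as $N\to\infty$. We can therefore fix a constant $N$ with $g\ge g_0$ and $1<u_i<2$ for all $i$ and $\theta\in[1,2]$. Then $I<1/16$, both amounts in~\eqref{eq:draw} are positive, and all outlets and inlets have $|u|\le2$. This justifies the assumptions made on them.

\subsection{Rails}
Add a second copy of everything except the rails. Attach it with each $s_j$ and $t_j$ exchanged, and give it the negated residuals. By this symmetry, the total flow $\ell_j>0$ from $s_j$ into units equals the total flow from units into $t_j$. It is a continuous function of $U_j$ and $\theta$. Starting from $U_0$ and $J_{-1}=0$, define
\[
J_j=J_{j-1}+U_j+\ell_j,\qquad U_{j+1}=U_j+1+J_j,\qquad \tau=J_M .
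\]
All $U_j$ exceed $18$. With flow $J_j$ from $s_{j+1}$ to $s_j$ and from $t_j$ to $t_{j+1}$, equations~\eqref{eq:cons} and~\eqref{eq:soft} hold on both rails. We have thus found the solution at $\tau=\tau(\theta)$.

The function $\tau(\theta)$ is continuous. It is injective, because $\tau$ determines $u$ and $u_{s_0}$ determines $\theta$. Hence it is monotone. A cross edge is active exactly when its arc conducts, so the marked one enters at least $2^k$ times. Since $K$ and $N$ are constants, the graph has bounded degree and $O(k)$ edges. This proves Theorem~\ref{thm:enet}. \qed

\begin{remark}
For $\mu=1$, problem~\eqref{eq:problem} is an ordinary lasso whose design is $D$ stacked on the identity matrix. Its entries are $0$ and $\pm1$, and its Gram matrix has spectrum in $[1,1+2\Delta]$. At every fixed $\lambda$, the proximal gradient method therefore converges linearly at a rate independent of $m$, while the homotopy takes $2^{\Omega(m)}$ steps.
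\end{remark}

\begin{remark}
In the weighted formulation of~\cite{dtg} the design is $DW^{-1}$, where $W$ is the diagonal matrix of edge lengths. Giving all edges length $\mu^{-1/2}$ transfers Theorem~\ref{thm:enet} to any $\mu>0$. Furthermore, at each of the finitely many parameter values used in the proof, the marked edge is either active or satisfies its KKT inequality strictly. The bound thus persists under small perturbations of the lengths. In particular, Assumption A1 does not keep the elastic net path short.
\end{remark}

\section{Conclusion}
On unweighted graphs, the correspondence between the lasso and bi-directional search holds for the residual and fails for the minimum-norm coefficients. Their path can be exponentially long once the terminals are at distance four, and the elastic net path can be exponentially long at bounded degree. In terms of the number of edges, both bounds are optimal up to the constant in the exponent. We do not know whether they hold for planar graphs or for the pixel grids used in image segmentation.

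\appendix

\subsection{Proof of Lemma~\ref{lem:diode}}\label{apdx:diode}

\subsubsection{Programs}
A \emph{program} has variables arranged in layers. Layer $0$ consists of $P_1$ and $P_2$. Every later variable $Z$ is defined as a sum of terms $\sigma(\sigma'Y)_+$, where $\sigma,\sigma'\in\{\pm1\}$ and $Y$ belongs to the preceding layer. Terms may be repeated. Since $Y=Y_+-(-Y)_+$ and $|Y|=Y_++(-Y)_+$, one layer can form integer combinations of variables, their positive parts and their absolute values. Let $K$ bound the number of terms that define or use any one variable. The map $f_\ell$ that computes layer $\ell$ from layer $\ell-1$ is positively homogeneous and $K$-Lipschitz in the maximum norm.

Create nodes $+Z$ and $-Z$ for each variable. For each term $\sigma(\sigma'Y)_+$ of $Z$, create the arcs
\[
\sigma'Y\to\sigma Z\qquad\text{and}\qquad-\sigma Z\to-\sigma'Y .
\]
All degrees are at most $K$. Equation~\eqref{eq:diode} is invariant under the substitution $z_i\mapsto-z_{-i}$, so $z_{-Z}=-z_{+Z}$ by uniqueness. Write $z_Z=z_{+Z}$. Outside layer $0$, the equation at $+Z$ is
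\begin{equation}\label{eq:layer}
gz_Z=\sum\sigma(\sigma'z_Y-\sigma z_Z)_+-\sum\sigma'(\sigma'z_Z-\sigma z_X)_+ .
\end{equation}
The first sum runs over the terms $\sigma(\sigma'Y)_+$ of $Z$. The second runs over the terms $\sigma(\sigma'Z)_+$ of variables $X$ in the next layer.

Let $z^{(\ell)}$ collect the values $z_Z$ in layer $\ell$. For $\ell\ge1$, let $M_\ell$ be the largest voltage in the layers $\ell,\ell+1,\dots$. By symmetry it is also their largest absolute voltage. A node attaining it receives current only from layer $\ell-1$, so $gM_\ell\le K\|z^{(\ell-1)}\|_\infty$. By~\eqref{eq:layer},
\[
\|gz^{(\ell)}-f_\ell(z^{(\ell-1)})\|_\infty\le2KM_\ell .
\]
The rescaled values $\zeta^{(\ell)}=g^{\ell+1}z^{(\ell)}$ therefore satisfy
\begin{equation}\label{eq:error}
\|\zeta^{(\ell)}-f_\ell(\zeta^{(\ell-1)})\|_\infty\le\varepsilon\|\zeta^{(\ell-1)}\|_\infty,\qquad\varepsilon=2K^2/g .
\end{equation}
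By~\eqref{eq:max}, this also holds for $\ell=0$ if we put $\zeta^{(-1)}=(\theta,\theta-1)$ and let $f_0$ be the identity.

For $\varepsilon\le1$, the norm grows by a factor of at most $2K$ per layer. Consider a block of at most three consecutive layers. Its output differs from the exact evaluation on its actual input by at most $\eta$ times the norm of that input, where
\[
\eta=(K^2+2K^2+4K^2)\,\varepsilon=14K^4/g .
\]
Put $\delta=200\eta$ and assume $\delta\le1/5$. From now on, the name of a variable denotes its rescaled value.

\subsubsection{Initial block}
Layer $1$ computes $Q_1=(P_1)_+$ and $Q_2=(P_2)_+$, so the arcs at the input nodes have the required directions. Layer $2$ computes
\[
R=|Q_1|+|Q_2|,\qquad Z=10Q_2-2Q_1 .
\]
If $Q_1=Q_2=0$, all later layers vanish by~\eqref{eq:error}. Otherwise $R>0$ and $|Z|/R\le(10+\eta)/(1-\eta)\le11$. For $\theta\in[1,2]$, the pair $(R,Z)$ is within $2\eta$ of $(2\theta-1,\,8\theta-10)$. Hence $R>0$ on this interval, and $Z/R$ is less than $-1$ at $\theta=1$ and greater than $1$ at $\theta=2$.

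\subsubsection{Folds}
A \emph{fold} consists of two layers. The first computes $Y=4|Z|-4R$, and the second computes the new value $2R-(-Y)_+$ of $Z$. Both layers copy $R$, and they may copy other variables too. Evaluated exactly, a fold changes the ratio $\alpha=Z/R$ to
\[
\psi(\alpha)=\min(4|\alpha|-2,\ 2).
\]
Suppose that its input has $R>0$ and that all input variables are at most $12R$ in absolute value. Then each output error is at most $12\eta R$. Thus $R$ stays positive, and the ratio of each output to the new $R$ differs from its exact value by at most $156\eta/(1-12\eta)\le\delta$.

Apply folds repeatedly, and let $\alpha_j(\theta)$ be the ratio $Z/R$ after $j-1$ of them. By induction $|\alpha_j|\le11$ and $|\alpha_{j+1}-\psi(\alpha_j)|\le\delta$, and each $\alpha_j$ is continuous on $[1,2]$. Call a closed subinterval of $[1,2]$ a \emph{$j$-sweep} if $|\alpha_j|\le1$ on it and $\alpha_j$ takes the values $-1$ and $1$ at its two ends, in either order. By continuity, there is a $j$-sweep between any point with $\alpha_j\le-1$ and any point with $\alpha_j\ge1$. In particular, a $1$-sweep exists.

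Given a $j$-sweep and a sign $\sigma$, consider its part between the end where $\alpha_j=\sigma$ and the nearest zero of $\alpha_j$. At the two ends of this part, $\alpha_{j+1}$ is within $\delta$ of $2$ and of $-2$. The part therefore contains a $(j+1)$-sweep. On that sweep $4|\alpha_j|-2\ge-1-\delta$. We have shown:
\begin{equation}\label{eq:sweep}
\text{for each sign $\sigma$, every $j$-sweep contains a $(j+1)$-sweep on which }\sigma\alpha_j\ge\tfrac15 .
\end{equation}

\subsubsection{The marked arc}
Both programs end with a layer $O=Z_+$, and we mark the arc $+Z\to+O$. The equation $gz_O=(z_Z-z_O)_+$ gives $z_O=(z_Z)_+/(g+1)$. Hence the drop across the marked arc has the sign of the last value of $Z$.

Proof of (i): Use $k+1$ folds that copy only $R$. Then $K$ is an absolute constant, and so is the lower bound on $g$ that ensures $\delta\le1/5$. By~\eqref{eq:sweep}, there are $2^{k+1}$ disjoint $(k+2)$-sweeps. The last value of $Z$ has opposite signs at the two ends of each, which gives the required sequence.

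Proof of (ii): Let the formula have $\nu$ variables. Use $\nu$ folds. The $j$-th fold also stores a copy $X_j$ of its input $Z$, and it copies $X_1,\dots,X_{j-1}$. Then add two layers, the first of which also copies $R$, that compute
\[
Y_c=R-8\sum_{(j,\sigma)\in c}(\sigma X_j)_+\quad\text{for each clause }c,\qquad Z=R-2\sum_c(Y_c)_+ .
\]
Here $(j,\sigma)$ is the literal of variable $j$ with sign $\sigma$. The size of the program and $K$ are polynomial, so a polynomial $g_0$ ensures $\delta\le1/(20\nu)$. Unless all layers after layer $0$ vanish, each ratio $X_j/R$ stays within $\nu\delta\le1/20$ of $\alpha_j$. In particular, all ratios stay below $12$ in absolute value, as the estimate for a fold requires. The error in the last value of $Z$ is at most $12\eta R<R$, where $R$ is the value after the last fold.

Suppose that $(\sigma_1,\dots,\sigma_\nu)$ satisfies the formula. By~\eqref{eq:sweep}, some $\theta\in[1,2]$ has $\sigma_j\alpha_j\ge1/5$ for all $j$. Then $\sigma_jX_j\ge3R/20>R/8$. Exact evaluation gives $Y_c<0$ for all $c$ and $Z=R$, so the marked arc conducts.

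Suppose that the formula is unsatisfiable, and let $\theta\in\mathbb R$. If the later layers vanish, the marked arc does not conduct. Otherwise, consider the assignment given by the signs of the $X_j$, with zero counted as positive. It violates some clause $c$. Exact evaluation gives $Y_c=R$ and $Z\le-R$, so again the marked arc does not conduct. \qed

\subsection{Proof of Lemma~\ref{lem:low}}\label{apdx:low}

We construct a state of the graph without cross edges and show that it remains a state when they are restored with zero flow.

If a hub has potential $p$, the vertex $b$ of an $(a,q)$-branch has potential $p_b$ given by $\Phi_{a,q}(p_b)=1$, where
\[
\Phi_{a,q}(\pi)=(p-\pi)_++\frac a2(V-\pi)_+-\frac q2\pi_+ .
\]
This function is nonincreasing, and strictly decreasing wherever it is positive, so the root is unique. The root is continuous and nondecreasing in $p$. So is the amount drawn from the hub,
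\[
J_{a,q}(p)=(p-p_b)_+=1+\frac q2(p_b)_+-\frac a2(V-p_b)_+ .
\]
The potential of each hub is then the unique $p$ at which its branches draw $V-p$ in total. All neutral hubs have the same potential $p_0\le V$.

We claim that, for $a\in\{0,1\}$ and $a+q=N-2$,
\begin{equation}\label{eq:claim}
J_{a,q}(p_0)-J_{a+1,q-1}(p_0)\le1 .
\end{equation}
This is clear if $J_{a,q}(p_0)\le1$. Otherwise, the root $p_b$ for the $(a,q)$-branch satisfies $0<p_b<p_b+1<p_0\le V$. On $[0,p_0]$, the function $\Phi_{a,q}$ has slope $-N/2$, and $\Phi_{a+1,q-1}=\Phi_{a,q}+V/2$. Hence
\[
\Phi_{a+1,q-1}(p_b+1)=1-N/2+V/2<1 .
\]
The root for the $(a+1,q-1)$-branch is therefore less than $p_b+1$, which proves~\eqref{eq:claim}.

The hubs $+P_1$ and $+P_2$ have at least one more $(0,0)$-branch than a neutral hub. By~\eqref{eq:claim}, at potential $p_0$ they draw at least as much as a neutral hub, so their potentials are at most $p_0$. In the same way, the potentials of $-P_1$ and $-P_2$ are at least $p_0$. By the definition of a diode network, every arc $i\to j$ thus has $p_i\le p_j$. Solving the equations of the two branches involved gives
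\[
p_{\rm out}=\min\Big(p_i-1,\ \frac{p_i-1}3\Big)\le\frac{(p_j-1)_+}3=p_{\rm in} .
\]
Zero flow therefore satisfies the law of every cross edge. \qed

\end{document}
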